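# Beyond Loss Entropy: Parity Information Induced PAC Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

One-dimensional information measures give sharp bounds on the expected generalization error, but high-probability bounds still rely on measures whose dimension grows with the sample size. We prove a PAC bound whose only complexity term is the Shannon mutual information between one real number and one bit. The number is a product of $k\approx\log(1/\delta)$ softly clipped loss differences, and the bit is the parity of the corresponding membership variables. The bound holds for every algorithm and every real-valued loss. A version combining all orders $k$ is strictly smaller than the loss entropy bound of Dong et al. (2024), for every problem and parameter choice. By hypercontractivity, it also never exceeds the Sibson information bound of any order $\alpha\in(1,2]$. We construct a learner for which our bound is $O(\sqrt{\log n/n})$, while the bounds from loss entropy, Sibson information, information density and subset-wise mutual information are all trivial. The leading constant and the confidence factor of our main bound are shown to be sharp.

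## 1 Introduction

In the supersample framework of Steinke & Zakynthinou (2020), generalization is controlled by what a learner reveals about the bits that select its training set. For the expected error, it is enough to measure what a single loss difference reveals about a single bit (Wang & Mao, 2023).

This reduction has resisted extension to high-probability bounds. Harutyunyan et al. (2022) showed that sample-wise information cannot control the tails, and that their pairwise bound gives only polynomial dependence on $1/\delta$. Frey et al. (2026) proved a related impossibility for block divergences. Bounds with logarithmic dependence on $1/\delta$ use joint measures of the whole sample (Hellström & Durisi, 2020; 2022; Esposito et al., 2021; Liu et al., 2026).

Dong et al. (2024) proposed loss entropy as a route to one-dimensional PAC bounds for unbounded losses. Their central supersample result, Theorem 4, involves the Rényi entropy $H_{1-\lambda}$ of all $n$ loss differences. They split it into one-dimensional terms by taking $\lambda$ near zero, where the confidence term $\lambda^{-1}\log(1/\delta)$ diverges. Entropy also charges for test noise, so their bound does not vanish even for a fixed classifier with error $1/2$.

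We remove both limitations by changing the scalar that is measured. Our contributions are the following:

- We bound the validation error with high probability by a single *parity information*, assuming neither discreteness, boundedness nor moments of the loss (Theorem 1).
- We combine all orders (Theorem 2) and show that the result strictly improves the loss entropy bound and recovers the stronger Sibson bounds (Theorem 3). A fast-rate form holds for all thresholds at once (Corollary 1).
- We separate our bound from joint and subset-wise bounds by a factor of order $\sqrt{n/\log n}$ (Theorem 4), and prove matching lower bounds (Theorem 5).

## 2 Preliminaries

Logarithms are natural, $h$ is the binary entropy, and $\delta\in(0,1)$. For $V\subseteq[n]$ we write $x_V=(x_i)_{i\in V}$. Norms of functions on $\{\pm1\}^n$ refer to the uniform distribution.

**Supersample Setting**

Let $\tilde S=\{Z_{i,0},Z_{i,1}\}_{i=1}^n$ be i.i.d. samples and let $U$ be independent and uniform on $\{0,1\}^n$. A possibly randomized algorithm maps $\{Z_{i,U_i}\}_{i=1}^n$ to a hypothesis $W$. For a measurable real-valued loss $\ell$, put
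$$L_{i,u}=\ell(W,Z_{i,u}),\qquad D_i=L_{i,1}-L_{i,0},\qquad \varepsilon_i=(-1)^{U_i},\qquad G_i=\varepsilon_iD_i .$$
Thus $G_i$ is the test loss minus the training loss in row $i$, and $G$ is independent of $U$. The validation error and its scale are
$$\Delta=\frac1n\sum_iG_i,\qquad \sigma=\Big(\frac1n\sum_iD_i^2\Big)^{1/2}.$$
Set $A_i=D_i/\sigma$ and $\Gamma=\Delta/\sigma=\frac1n\sum_i\varepsilon_iA_i$, with $0/0=0$.

A number $F$ is a *valid radius at level $\delta$* if $\mathbb P(\Delta>\sigma F)\le\delta$. Since $|\Gamma|\le1$, a radius $F\ge1$ is *trivial*.

**Joint Information Bounds**

An *observation* $O$ is any random variable that determines $D$, such as $D$ itself or $(W,\tilde S)$. Let $f_O(x)=2^n\,\mathbb P(\varepsilon=x\mid O)$. For $\lambda\in(0,1)$ and $\alpha=1/(1-\lambda)$, the information density and Sibson's information are
$$\imath=\log f_O(\varepsilon),\qquad I_\alpha(U;O)=\tfrac1\lambda\log\mathbb E\|f_O\|_\alpha .$$
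The latter is at least $I(U;O)$ and increases to the maximal leakage as $\alpha\to\infty$.

For finitely valued losses, Theorem 4 of Dong et al. (2024) gives the valid radius
$$F_{\rm ent}=\sqrt{\tfrac2n\Big(H_{1-\lambda}(D)+\tfrac1\lambda\log\tfrac1\delta+\log\tfrac2\delta\Big)}.\tag{1}$$
Combined with Hoeffding's inequality, Corollary 1 of Esposito et al. (2021) and the strong converse argument of Hellström & Durisi (2020) give, respectively,
$$F_{\rm Sib}=\sqrt{\tfrac2n\Big(I_\alpha(U;O)+\tfrac1\lambda\log\tfrac1\delta\Big)},\qquad F_{\rm dens}=\sqrt{\tfrac2n\Big(\gamma+\log\tfrac1\delta\Big)}.\tag{2}$$
The second is valid at level $\delta+\mathbb P(\imath>\gamma)$. We allow every observation, including $O=D$, so that these baselines appear in their strongest form.

**Parity Information**

For $j\in[n]$, let $T$ be a uniformly random $j$-subset of $[n]$, independent of everything else. For $\theta>0$, define
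$$\chi=\prod_{i\in T}\varepsilon_i,\qquad Y=\prod_{i\in T}\tanh(\theta A_i),\qquad J_{j,\theta}=I(Y;\chi).$$
There is no conditioning, not even on $T$. We abbreviate $J_k=J_{k,\,2\sqrt{k/n}}$. For finitely valued losses, $J_{j,\theta}=H(Y)-H(\chi Y)$ is a difference of two one-dimensional entropies.

## 3 Main Theorems

We first explain why the entropy in (1) has to be replaced.

**Proposition 1.** *For finitely valued losses and any $\lambda\in(0,1)$, with probability at least $1-\delta$,*
$$\frac1n\sum_i|D_i|\le\sigma\sqrt{\frac{H_{1-\lambda}(D)+\frac1\lambda\log\frac1\delta}{n\log2}} .$$

Since $1/\log 2<2$, the quantity $\sigma F_{\rm ent}$ already bounds the mean *absolute* loss difference. It therefore cannot detect cancellation between rows.

### 3.1 Single-Order Bounds

**Theorem 1.** *For any even $k\in[2,n]$, with probability at least $1-\delta$ over the draw of $W,\tilde S,U$,*
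$$|\Delta|\le\sigma\,\delta^{-1/k}\left((2J_k)^{\frac1{2k}}+5\sqrt{\frac kn}\right).$$
*In particular, the prefactor $\delta^{-1/k}$ is at most $e$ when $k\ge\log(1/\delta)$.*

The $2k$-th root is the natural scale. If the $G_i$ are independent signs with a small mean $r$, then $2J_k\approx r^{2k}$ and the first term is about $r$. A learner that overfits completely with probability $q$, and otherwise has independent unbiased signs, has $2J_k\ge q^2$ at every order. Parity information thus distinguishes a small persistent bias from a rare large failure. Ordinary subset-wise information grows linearly in $k$ in both cases.

The proof uses only $\sum_iA_i^2\le n$. For a loss in $[0,b]$, one may therefore replace $\sigma$ by $b$ throughout. Then $Y$ depends on $k$ rows only, and data processing gives
$$J_k\le I(W;\chi\mid\tilde S_T,T).$$
So a learner generalizes with high probability if the model and $k$ candidate pairs reveal little enough about the XOR of their membership bits. Adding $b\sqrt{\log(1/\delta)/(2n)}$ bounds the population risk minus the training risk at level $2\delta$, by Hoeffding's inequality on the test set.

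### 3.2 All-Order Bounds

Combining the orders removes the loss in constants. Define
$$m_{j,\theta}=\mathbb E\big|Y\,\mathbb E[\chi\mid Y]\big|,\qquad M_\theta=1+\sum_{j=1}^n\binom nj m_{j,\theta}.$$
Each $m_{j,\theta}$ depends only on the joint law of one scalar and one bit. Lemma 4 shows that $m_{j,\theta}\le\theta^j\sqrt{2J_{j,\theta}}$.

**Theorem 2.** *With probability at least $1-\delta$ over the draw of $W,\tilde S,U$,*
$$\Delta\le\sigma B_\delta,\qquad\text{where}\quad B_\delta=\inf_{\theta>0}\left\{\frac\theta2+\frac{\log M_\theta+\log(1/\delta)}{n\theta}\right\}.$$

One might expect the passage from $n$ dimensions to scalars to weaken the bound. The next theorem shows that it does not.

**Theorem 3.** *Let $O$ be any observation, $\lambda\in(0,1)$ and $\alpha=1/(1-\lambda)$.*

*(a) If $\lambda\le\frac12$, then $B_\delta\le F_{\rm Sib}$.*

*(b) For finitely valued losses, $I_\alpha(U;D)\le H_{1-\lambda}(D)$, and $B_\delta<F_{\rm ent}$ for every $\lambda\in(0,1)$.*

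*(c) For every $k\in[n]$ and $\theta>0$,*
$$(2J_{k,\theta})^{1/k}\le(4\sqrt k)^{1/k}\cdot\frac{2\,\big(I_\alpha(U;O)+k/\lambda\big)}{n-k+1}.$$

Part (b) improves Theorem 4 of Dong et al. (2024) on every problem, with the same scale $\sigma$. For $\alpha>2$, including maximal leakage, part (a) at order two recovers $F_{\rm Sib}$ with at most one extra $\log(1/\delta)$ in the parentheses. Appendix C.4 recovers $F_{\rm dens}$ in a similar way.

Part (c) shows that a single order is already competitive. Take $\delta\le1/2$, let $k$ be the least even integer with $k\ge\log(1/\delta)$, and suppose $k\le n/2$. Then the radius in Theorem 1 is at most a universal constant times $F_{\rm Sib}$, and hence times $F_{\rm ent}$, for all $\lambda$ simultaneously.

### 3.2.1 Fast-Rate Bounds

Suppose $\ell\ge0$. Following the thresholding idea of Dong et al. (2024), split each loss into $L^\kappa=\min(L,\kappa)$ and $L^{-\kappa}=\max(L-\kappa,0)$. Put
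$$\hat L^\kappa=\frac1n\sum_iL^\kappa_{i,U_i},\qquad s_\kappa=\Big(\frac1n\sum_i\big(L_{i,1}^{-\kappa}-L_{i,0}^{-\kappa}\big)^2\Big)^{1/2}.$$

**Corollary 1.** *Let $B$ be the radius of Theorem 1 or Theorem 2. With probability at least $1-\delta$, simultaneously for all $\kappa>0$,*
$$\Delta\le\kappa B^2+2B\sqrt{\kappa\hat L^\kappa}+Bs_\kappa .$$

The threshold may be chosen after seeing the losses, whereas Theorem 6 of Dong et al. (2024) fixes it in advance. For an interpolating learner with losses at most $\kappa$, we get $\Delta\le\kappa B_\delta^2<\kappa F_{\rm ent}^2$. Even this last relaxation has coefficient $2\kappa$, against more than $2\kappa/\log2$ in their Theorem 5.

## 4 Analytical Results

We now test the bounds on problems where they can be evaluated. A *sign problem* is a learning problem with losses in $\{0,1,2\}$ and $|D_i|=1$ almost surely, so that $\sigma=1$.

### 4.1 Separation from Previous Bounds

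**Theorem 4.** *For $n\ge8$ and $\delta=n^{-2}$, there is a sign problem with the following properties.*

*(a) Theorem 1 gives the radius $O(\sqrt{\log n/n})$.*

*(b) $H_{1-\lambda}(D)=n\log2$ for all $\lambda$. For every observation, $I_\alpha(U;O)\ge(1-o(1))\,n\log2$ for all $\alpha>1$, and $\imath/n\to\log2$ in probability.*

*(c) Suppose a radius is valid at level $\delta$ on all sign problems and is a nondecreasing function of $\big(I(D_V;U_V)\big)_{V\subseteq[n]}$. Then it is at least $1$ on this problem.*

Since $\sqrt{2\log2}>1$, part (b) makes all three radii in (1) and (2) trivial for large $n$.

Sharper change-of-measure inequalities cannot repair this. By (b), some event of probability $1-o(1)$ has probability at most $2^{-n+o(n)}$ when $U$ and $O$ are decoupled. For fixed $t<1$, the decoupled probability of $\{\Gamma>t\}$ is larger than that. Hence no inequality that bounds every event by a nondecreasing function of its decoupled probability can certify the radius $t$.

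### 4.2 Sharpness

**Theorem 5.** *Fix an even $k\ge2$ and $\delta<1/2$.*

*(a) If $c\,\delta^{-1/k}(2J_k)^{1/(2k)}+C/\sqrt n$ is valid at level $\delta$ on all sign problems for all $n\ge k$, then $c\ge1$.*

*(b) Let $n\ge k$. Suppose $F$ is valid at level $\delta$ on all sign problems and depends only on the laws of $(L_{i,0},L_{i,1},U_i)_{i\in V}$ with $|V|\le k$. For every $r\in(0,1]$, some sign problem satisfies*
$$(2J_k)^{\frac1{2k}}\le1.1\,r\qquad\text{and}\qquad F\ge\min\Big\{1,\tfrac12r\,\delta^{-1/k}\Big\}-\frac2n .$$

On the problem in (b), for $r\ge\sqrt{k/n}$, Theorem 1 and the trivial radius give $\min\{1,6.1\,r\delta^{-1/k}\}$. In the worst case, knowing the entire distribution of every $k$ rows therefore gains only a constant factor over knowing the number $J_k$.

## 5 Related Works

**Information-theoretic generalization bounds** with one-dimensional variables mainly concern the expected error. Our order-one quantity is a variant of the loss-difference information of Wang & Mao (2023). Later refinements use the binary Jensen–Shannon divergence (Dong et al., 2025) and $L_p$ correlation (Momeni Hamaneh et al., 2026). Yueksel (2026) shows why scaling by the second moment, rather than the range, matters for such bounds. The closest precursor of Theorem 1 is the pairwise bound of Harutyunyan et al. (2022), which expands the squared gap into products of two terms. Their impossibility result and that of Frey et al. (2026) concern other information measures and do not conflict with ours.

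**Concentration from products** is classical. Schmidt et al. (1995) bound tails through one elementary symmetric polynomial of nonnegative variables, and Gopalan & Yehudayoff (2014) study these polynomials for signed variables. Unger (2009) derives Chernoff bounds for bits from the biases of their parities. The expansion behind Theorem 2 is a weighted form of his argument.

**Hypercontractivity** (Bonami, 1970) yields the level-$k$ inequalities (Kahn et al., 1988; O'Donnell, 2014). Gavinsky et al. (2007) used them to show that a short message reveals little about random parities, and Theorem 3 adapts this idea to the supersample posterior. Theorem 5(b) uses Chebyshev extrapolation in the manner of Linial & Nisan (1990). What is new here, to our knowledge, is the scalar information measure, the self-normalized tail bound from one order, and the comparisons with joint measures.

## 6 Conclusion

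The information between one scalar and one bit suffices for a PAC bound with arbitrary real-valued losses. Its all-order version always improves the supersample loss entropy bound, and the single-order version can vanish when the joint bounds are trivial.

These results have limits. The separating learner is constructed for the purpose. We give no sample complexity for estimating $J_k$, which must be resolved to about $r^{2k}$ to certify a radius of order $r$. Our radii are deterministic, and we do not claim that they are smaller on every draw than bounds that keep the random value of $\imath$.

# Appendix

## A Prerequisite Definitions and Lemmas

For $|r|\le1$, let
$$\phi(r)=\log2-h\Big(\frac{1+r}2\Big)=\sum_{l\ge1}\frac{r^{2l}}{2l(2l-1)}.$$
The series gives $r^2\le2\phi(r)\le(2\log2)\,r^2$, and hence the following standard fact.

**Lemma 1.** *If $\chi$ is a uniform sign and $\beta=\mathbb E[\chi\mid Y]$, then $I(Y;\chi)=\mathbb E\phi(\beta)$ and $\mathbb E\beta^2\le2I(Y;\chi)\le(2\log2)\,\mathbb E\beta^2$.*

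**Lemma 2** (Bonami, 1970; O'Donnell, 2014, Chapter 9). *For $f:\{\pm1\}^n\to\mathbb R$, let $\hat f(V)=2^{-n}\sum_xf(x)\prod_{i\in V}x_i$. For $\eta\in(0,1]$,*
$$\sum_{V\subseteq[n]}\eta^{|V|}\hat f(V)^2\le\|f\|_{1+\eta}^2 .$$

**Lemma 3** (Newton; Maclaurin). *For $y\in\mathbb R^n$, let $e_j=\sum_{|V|=j}\prod_{i\in V}y_i$ and $p_l=\sum_iy_i^l$. Then $je_j=\sum_{l=1}^j(-1)^{l-1}p_le_{j-l}$. If all $y_i\ge0$, then $e_j\le\binom nj(p_1/n)^j$.*

Throughout, $\psi_i=\tanh(\theta A_i)$, so that $\sum_i\psi_i^2\le n\theta^2$.

**Lemma 4.** $|\mathbb E[\chi Y]|\le m_{j,\theta}\le\theta^j\sqrt{2J_{j,\theta}}$.

*Proof.* The first inequality follows by conditioning on $Y$. Maclaurin's inequality for $(\psi_i^2)$ gives $\mathbb EY^2\le\theta^{2j}$. The second inequality then follows from Cauchy–Schwarz and Lemma 1. ∎

## B Proof of Theorem 1

### B.1 Properties of the Symmetric Polynomials

For signed inputs, $e_k$ can be negative, so Markov's inequality does not apply to it directly. The next lemma controls the negative part.

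**Lemma 5.** *Let $k\le n$ be even and $u>0$. Suppose $y\in\mathbb R^n$ satisfies $k\sum_iy_i^2\le u^2$ and $k\max_i|y_i|\le u/2$. Write $s=\sum_iy_i$ and $E_j=j!\,e_j$. Then*
$$E_k\ge(|s|-u)^k\quad\text{if }|s|\ge\tfrac52u,\qquad\qquad|E_k|\le(3u)^k\quad\text{if }|s|\le\tfrac52u .$$

*Proof.* Since $k$ is even, replacing $y$ by $-y$ leaves $E_k$ unchanged. So assume $s\ge0$. For $l\ge2$, the hypotheses give $k^{l-1}|p_l|\le u^2(u/2)^{l-2}$. Multiply Newton's identity by $(j-1)!$ and use $(j-1)!/(j-l)!\le k^{l-1}$. For $1\le j\le k$ this gives
$$|E_j-sE_{j-1}|\le\sum_{l=2}^ju^2(u/2)^{l-2}|E_{j-l}|.\tag{3}$$
For $x>u/2$ we also have
$$\sum_{l\ge2}u^2(u/2)^{l-2}x^{1-l}=\frac{u^2}{x-u/2}.\tag{4}$$

Suppose $s\ge5u/2$, and put $x=s-u\ge3u/2$. We show by induction that $E_j\ge xE_{j-1}>0$. This holds for $j=1$, since $E_0=1$ and $E_1=s$. If it holds below $j$, then $0<E_{j-l}\le x^{1-l}E_{j-1}$. By (3) and (4),
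$$E_j\ge\Big(s-\frac{u^2}{x-u/2}\Big)E_{j-1}\ge(s-u)E_{j-1}.$$
Hence $E_k\ge(s-u)^k$.

Suppose $s\le5u/2$, and put $x=3u$. If $|E_i|\le x^i$ for all $i<j$, then (3) and (4) give
$$|E_j|\le x^{j-1}\big(\tfrac52u+\tfrac25u\big)\le x^j .$$
The second claim follows by induction. ∎

### B.2 Decomposition of the Validation Error

Put $u=\sqrt{k/n}$, $\theta=2u$, $y_i=\varepsilon_i\psi_i/(n\theta)$ and $s=\sum_iy_i$.

**Lemma 6.** *The vector $y$ satisfies the hypotheses of Lemma 5, and $|\Gamma-s|\le2u/3$.*

*Proof.* We have $k\sum_iy_i^2\le k/n=u^2$ and $k|y_i|\le k/(2nu)=u/2$.

Next, $0\le v-\tanh v\le v^2/3$ for all $v\ge0$. For $v\le1$, this follows from $v-\tanh v=\int_0^v\tanh^2t\,dt\le v^3/3$. For $v\ge1$, it follows from $\tanh v\ge3/4$ and $v-3/4\le v^2/3$. Therefore
$$|\Gamma-s|\le\frac1{n\theta}\sum_i|\theta A_i-\tanh(\theta A_i)|\le\frac{\theta}{3n}\sum_iA_i^2\le\frac{2u}3.\qquad∎$$

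### B.3 Completing the Proof

Averaging over $T$ and applying Lemma 4 gives
$$\mathbb EE_k=\frac{k!\binom nk}{(n\theta)^k}\,\mathbb E[\chi Y]\le\sqrt{2J_k}.$$
Let
$$t=\left(\frac{\sqrt{2J_k}+(3u)^k}{\delta}\right)^{1/k}\ge3u .$$
By Lemma 5, the variable $E_k+(3u)^k$ is always nonnegative, and it is at least $t^k$ when $|s|>t+u$. Markov's inequality gives $\mathbb P(|s|>t+u)\le\delta$. Outside this event, Lemma 6 yields
$$|\Gamma|\le t+\tfrac53u\le\delta^{-1/k}\Big((2J_k)^{\frac1{2k}}+3u\Big)+\tfrac53u\le\delta^{-1/k}\Big((2J_k)^{\frac1{2k}}+5u\Big).\qquad∎$$

## C Proof of the All-Order Bounds and Comparisons

### C.1 Proof of Proposition 1

Let $p$ be the probability mass function of $D$, and let $K$ be the number of nonzero coordinates of $D$. Since $D_i=\varepsilon_iG_i$ with $\varepsilon$ uniform and independent of $G$, we have $p(D)\le2^{-K}$. Thus
$$\mathbb E2^{\lambda K}\le\mathbb E\,p(D)^{-\lambda}=e^{\lambda H_{1-\lambda}(D)}.$$
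By Markov's inequality, $K\log2\le H_{1-\lambda}(D)+\lambda^{-1}\log(1/\delta)$ with probability at least $1-\delta$. Cauchy–Schwarz gives $\frac1n\sum_i|D_i|\le\sigma\sqrt{K/n}$. ∎

### C.2 Proof of Theorem 2

Use $e^{\theta\varepsilon_iA_i}=\cosh(\theta A_i)(1+\varepsilon_i\psi_i)$ and $\cosh v\le e^{v^2/2}$. Expanding the product and applying Lemma 4,
$$\mathbb Ee^{n\theta\Gamma}\le e^{n\theta^2/2}\sum_{V\subseteq[n]}\mathbb E\prod_{i\in V}\varepsilon_i\psi_i\le e^{n\theta^2/2}M_\theta .$$
By Markov's inequality, the expression inside the infimum is a valid radius for each $\theta$. These radii are deterministic, so their infimum is valid by continuity of probability. ∎

### C.3 Proof of Theorem 3

The variable $Y$ is a function of $(O,T)$, and $\mathbb E[\chi\mid O,T]=\hat f_O(T)$. Hence
$$\mathbb E[\chi\mid Y]=\mathbb E[\hat f_O(T)\mid Y].\tag{5}$$
Write $I_\alpha=I_\alpha(U;O)$.

**(a)** Put $\eta=\alpha-1\in(0,1]$. By (5) and Jensen's inequality, $m_{j,\theta}\le\mathbb E|Y\hat f_O(T)|$. Also $\hat f_O(\emptyset)=1$. Cauchy–Schwarz and Lemma 2 now give
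$$\begin{aligned}M_\theta&\le\mathbb E\sum_V|\hat f_O(V)|\prod_{i\in V}|\psi_i|\\&\le\mathbb E\bigg[\prod_i\Big(1+\frac{\psi_i^2}\eta\Big)^{1/2}\Big(\sum_V\eta^{|V|}\hat f_O(V)^2\Big)^{1/2}\bigg]\\&\le e^{n\theta^2/(2\eta)}\,\mathbb E\|f_O\|_\alpha=\exp\Big(\frac{n\theta^2}{2\eta}+\lambda I_\alpha\Big).\end{aligned}\tag{6}$$
Since $1+1/\eta=1/\lambda$,
$$B_\delta\le\inf_{\theta>0}\Big\{\frac\theta{2\lambda}+\frac{\lambda I_\alpha+\log(1/\delta)}{n\theta}\Big\}=F_{\rm Sib}.$$

**(b)** Bayes' rule gives $\|f_D\|_\infty\le1/p(D)$. Since $\|f_D\|_1=1$, we have $\|f_D\|_\alpha\le\|f_D\|_\infty^\lambda\le p(D)^{-\lambda}$. Taking expectations proves $I_\alpha(U;D)\le H_{1-\lambda}(D)$.

For $\lambda\le1/2$, part (a) then gives $B_\delta<F_{\rm ent}$. For $\lambda>1/2$, apply (a) at $1/2$ and use that Rényi entropy is nonincreasing in its order:
$$\tfrac n2B_\delta^2\le H_{1/2}(D)+2\log\tfrac1\delta<H_{1-\lambda}(D)+\tfrac1\lambda\log\tfrac1\delta+\log\tfrac2\delta .$$

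**(c)** By Lemma 1, (5) and Jensen's inequality,
$$2J_{k,\theta}\le(2\log2)\binom nk^{-1}\mathbb E\sum_{|V|=k}\hat f_O(V)^2.\tag{7}$$
Fix the value of $O$. Let $d=\lambda^{-1}\log\|f_O\|_\alpha\ge0$, the order-$\alpha$ Rényi divergence of the posterior from the uniform law. Put $d'=d+k/\lambda$ and $\eta=k/(2d')$. Then $\eta\le\lambda/2\le\min\{1,\alpha-1\}$.

Rényi divergence is nondecreasing in its order, so $\log\|f_O\|_{1+\eta}\le\frac\eta{1+\eta}d\le k/2$. Lemma 2 yields
$$\sum_{|V|=k}\hat f_O(V)^2\le\eta^{-k}e^k=(2ed'/k)^k.\tag{8}$$
The variable $e^{\lambda d'}$ is at least $e^k$ and has mean $e^{k+\lambda I_\alpha}$. The function $x\mapsto(\log x)^k$ is concave on $[e^{k-1},\infty)$. Jensen's inequality therefore gives
$$\mathbb E(d')^k\le(I_\alpha+k/\lambda)^k.\tag{9}$$
Finally, $k!\le e\sqrt k\,(k/e)^k$ implies $\binom nk^{-1}\le e\sqrt k\,(k/e)^k(n-k+1)^{-k}$. Substitute this, (8) and (9) into (7), and use $2e\log2<4$. ∎

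### C.4 Comparison with Information Density Bounds

Fix $\gamma\ge0$ and let $\mathcal E=\{\imath\le\gamma\}$. The proof of Theorem 2 applies with $A\mathbf 1_{\mathcal E}$ in place of $A$. The resulting radius $B'_\delta$ is valid for the original problem at level $\delta+\mathbb P(\imath>\gamma)$.

**Proposition 2.** $B'_\delta\le\sqrt{\frac2n\big(\gamma+2\log\frac2\delta\big)}$.

*Proof.* Let $g_O=f_O\mathbf 1\{f_O\le e^\gamma\}$, so that $\|g_O\|_2^2\le e^\gamma$. For $j\ge1$, the new scalar is $Y'=Y\mathbf 1_{\mathcal E}$. Let $\zeta(Y')$ be the sign of $Y'\,\mathbb E[\chi\mid Y']$. Then
$$m'_{j,\theta}=\mathbb E[\chi\mathbf 1_{\mathcal E}Y\zeta(Y)]=\mathbb E[\hat g_O(T)Y\zeta(Y)]\le\mathbb E|Y\hat g_O(T)|.$$
The computation (6) with $\eta=1$ gives $M'_\theta\le1+e^{(n\theta^2+\gamma)/2}\le2e^{(n\theta^2+\gamma)/2}$. Optimizing over $\theta$ proves the claim. ∎

### C.5 Proof of Corollary 1

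Fix $\kappa$ and a row $i$. Let $a=L_{i,U_i}^\kappa$, $x=|L^\kappa_{i,1}-L^\kappa_{i,0}|$ and $z=|L^{-\kappa}_{i,1}-L^{-\kappa}_{i,0}|$. Then $|G_i|=x+z$ and $x\le\kappa$.

If $G_i\ge0$, then $G_i^2-\kappa G_i\le|G_i|z$. If $G_i<0$, then $x\le a$, and $z>0$ forces $a=\kappa$. In that case,
$$G_i^2-\kappa G_i=|G_i|z+(x+z)(x+\kappa)\le|G_i|z+2\kappa a+2z\sqrt{\kappa a}.$$
The last expression is thus an upper bound in both cases. Average over the rows and apply Cauchy–Schwarz. With $v=(\kappa\hat L^\kappa)^{1/2}$, this gives
$$\sigma^2\le\kappa\Delta+\sigma s_\kappa+2v(v+s_\kappa).$$
On the event $\{\Delta\le\sigma B\}$, which does not depend on $\kappa$, we get $\sigma(\sigma-\kappa B-s_\kappa)\le2v(v+s_\kappa)$. This forces $\sigma\le\kappa B+s_\kappa+2v$. Multiplying by $B$ proves the claim. ∎

## D Proof of the Analytical Results

### D.1 Construction of Sign Problems

**Lemma 7.** *Every law on $\{\pm1\}^n$ is the law of $G$ in a sign problem whose test losses all equal $1$. In this problem, $D$ is uniform on $\{\pm1\}^n$, and*
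$$J_{k,\theta}=\phi\Big(\mathbb E\prod_{i\in T}G_i\Big),\qquad I(D_V;U_V)=|V|\log2-H(G_V).$$

*Proof.* Let the data be uniform on $[0,1]$. The algorithm draws $g$ from the given law, independently of its training points $z_1,\dots,z_n$, and outputs $w=((z_i,g_i))_{i\le n}$. Set $\ell(w,z)=1-g_i$ for the first $i$ with $z=z_i$, and $\ell(w,z)=1$ if there is no such $i$. The $2n$ points are almost surely distinct, so $G=g$.

Now $Y=(\tanh\theta)^k\,\chi\prod_{i\in T}G_i$, where $\chi$ is uniform and independent of $(T,G)$. Lemma 1 gives the formula for $J_{k,\theta}$. The other claims follow from $D_i=\varepsilon_iG_i$. ∎

Since $(2\log2)^{1/4}<1.1$, it follows that for $k\ge2$,
$$\Big|\mathbb E\prod_{i\in T}G_i\Big|\le r^k\quad\Longrightarrow\quad(2J_k)^{\frac1{2k}}\le1.1\,r.\tag{10}$$

### D.2 Proof of Theorem 4

Let $k$ be the least even integer with $k\ge2\log n$, and let $r=n^{-1/2}$.

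We use the standard construction of $k$-wise independent uniform signs $c_1,\dots,c_n$. Take a field of characteristic two with size in $[n,2n)$. Evaluate a uniformly random polynomial of degree less than $k$ at $n$ distinct points, and map each value to a sign through a nonzero linear functional. Then $H(c)\le k\log(2n)$.

Independently for each $i$, set $G_i=1$ with probability $r$, and $G_i=c_i$ otherwise. Apply Lemma 7 to this law.

**(a)** Condition on $T$ and on the set of overwritten coordinates. The product over $T$ has mean zero unless all its coordinates are overwritten. Hence $\mathbb E\prod_{i\in T}G_i=r^k$. By (10), the radius of Theorem 1 is at most $e(1.1+5\sqrt k)/\sqrt n$.

**(b)** Since $D$ is uniform, $H_{1-\lambda}(D)=n\log 2$. Moreover, $H(G)\le k\log(2n)+nh(r)=o(n)$, so
$$I_\alpha(U;O)\ge I(U;O)\ge I(U;D)=n\log2-o(n).$$
The variable $n\log2-\imath$ is nonnegative and has mean $o(n)$. Markov's inequality gives $\imath/n\to\log2$ in probability.

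**(c)** Each $G_i$ has mean $r$. Subadditivity of entropy gives $I(D_V;U_V)\ge|V|\phi(r)\ge|V|/(2n)$.

Consider a second problem in which $G$ is the all-ones vector with probability $q=1/(2n)$, and is uniform otherwise. Concavity of entropy gives $I(D_V;U_V)\le q|V|\log2\le|V|/(2n)$. Here $\mathbb P(\Delta=1)\ge q>\delta$, so every valid radius is at least $1$. By monotonicity, the radius is at least $1$ on the first problem as well. ∎

### D.3 Proof of Theorem 5

For a law $\nu$ on $[-1,1]$, draw $\Theta\sim\nu$ and let the $G_i$ be conditionally independent signs with mean $\Theta$. In the problem given by Lemma 7, $J_k=\phi(\mathbb E\Theta^k)$. The law of any $k$ rows is determined by the first $k$ moments of $\nu$.

**(a)** Let $\Theta=t\in(0,1)$ with probability $q>\delta$, and $\Theta=0$ otherwise. As $n\to\infty$, validity and the law of large numbers force
$$c\,\delta^{-1/k}\big(2\phi(qt^k)\big)^{1/(2k)}\ge t .$$
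Divide by $t$ and let $t\to0$ to get $c\,(q/\delta)^{1/k}\ge1$. Then let $q\downarrow\delta$.

**(b)** A binomial variable $X$ satisfies $\mathbb P(X\ge\lfloor\mathbb EX\rfloor)\ge1/2$ (Kaas & Buhrman, 1980). Therefore
$$\mathbb P(\Delta\ge\Theta-2/n\mid\Theta)\ge\tfrac12.\tag{11}$$
Put $x=\min\{1/r,\ \delta^{-1/k}/2\}$. We must find a problem with $F\ge rx-2/n$. If $x\le1$, take $\Theta\equiv r$ and apply (10) and (11).

Suppose $x>1$. Let $t_i=\cos(i\pi/k)$ for $0\le i\le k$, and let $w_i=\prod_{j\ne i}\frac{x-t_j}{t_i-t_j}$. Lagrange interpolation gives
$$P(x)=\sum_iw_iP(t_i)\qquad\text{whenever }\deg P\le k.\tag{12}$$
The weight $w_i$ has sign $(-1)^i$. The Chebyshev polynomial $P_k$ satisfies $P_k(t_i)=(-1)^i$. So (12) gives $\sum_iw_i=1$ and $\sum_i|w_i|=P_k(x)>1$.

The leading coefficient of $P_k$ is $2^{k-1}$, and its roots lie symmetrically in $(-1,1)$. Consequently,
$$N:=\sum_{i\text{ even}}w_i=\frac{1+P_k(x)}2<P_k(x)\le2^{k-1}x^k\le\frac1{2\delta}.$$

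Define two laws on $[-1,1]$:

- $\nu_0$ puts mass $w_i/N$ at $rt_i$ for each even $i$.
- $\nu_1$ puts mass $1/N$ at $rx$, and mass $|w_i|/N$ at $rt_i$ for each odd $i$.

By (12), both are probability laws with the same first $k$ moments. Hence $F$ takes the same value on the two problems.

Under $\nu_1$, (11) gives $\mathbb P(\Delta\ge rx-2/n)\ge1/(2N)>\delta$, so $F\ge rx-2/n$. Under $\nu_0$ we have $|\Theta|\le r$, so (10) gives $(2J_k)^{1/(2k)}\le1.1\,r$. The problem defined by $\nu_0$ has both required properties. ∎
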